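\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
{\theorembodyfont{\rmfamily}\newtheorem{example}{Example}[section]}
{\theorembodyfont{\rmfamily}\newtheorem{remark}{Remark}[section]}
\numberwithin{equation}{section}
\newcommand{\maxent}{\textsc{MaxEnt}}
\newcommand{\maxgent}{\textsc{MaxGEnt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Sharp Lower Bounds on Reducing Generalized Entropy\\ to Ordinary Entropy}
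\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum generalized entropy, {\maxgent}, infers a vector of counts from linear
constraints that leave its sum unknown. When the sum is known it reduces to
ordinary {\maxent}. We determine how far this reduction extends if one may add
bins, linear constraints and a prior, provided that the counts are read off
linearly and the inference stays correct under further linear information. For
feasible sets of dimension at least 2, a reduction exists exactly when the
equality constraints alone bound the sum. Our main results concern its cost: the
number of balls needed for the solution to assign at least one to each non-empty
bin. For an explicit problem with two constraints, $n\ge2$ bins of weight 1 and
one bin of weight $\kappa\ge3$, this number is at most $\max(2n,\kappa)$, but
every reduction needs at least $e^{-2}n^{\kappa^2/(4\kappa-4)}$. For each fixed
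$\kappa$ the exponent is best possible. More generally, when the equalities
bound the sum and a positivity condition holds, we find the exact exponent as
one bin is subdivided into $n\to\infty$ parts. For the explicit problem with a
uniform prior we also bound the trade-off between balls and bins.
\end{abstract}

\textbf{Keywords:} maximum generalized entropy, counts, linear constraints,
extended formulations, lower bounds

\tableofcontents

\section{Introduction}\label{sec:intro}

The combinatorial argument for the maximum entropy method, {\maxent}, starts
from a known number of balls, placed one at a time into bins. Oikonomou
\cite{Oik} showed that the number need not be known. If linear constraints
confine the count vector to a polytope $\cC\subset\R^m_+$, its realizations
concentrate, as the problem is scaled up, near the maximizer $x^*$ of the
\emph{generalized entropy}
\[
 G(x)=-\sum_i x_i\ln x_i+s\ln s,\qquad s=x_1+\cdots+x_m .
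\]
The resulting method of inference is called {\maxgent}. Two statements in
\cite{Oik} relate it to {\maxent}. One is that a {\maxgent} problem reduces to a
{\maxent} problem if its constraints fix $s$. The other is that some {\maxgent}
problems have no {\maxent} formulation. The second statement is supported by
examples, without a definition of ``formulation'' or a proof.

In this paper we ask how far the reduction can be improved, and at what cost.
The following example, one of those offered in \cite{Oik}, shows that a variable
sum is not by itself an obstacle.

\begin{example}\label{ex:net}
The network problem of \cite[Example 3.1]{Oik} has the constraints
\[
 x_1+x_4+x_6=b_1,\quad x_3+x_5+x_6=b_2,\quad x_2+x_4+x_5=b_3,\quad
 x_4,x_5,x_6\le b_4 .
\]
Put $W=b_1+b_2+b_3=x_1+x_2+x_3+2(x_4+x_5+x_6)$ and take 28 new bins. Sixteen form
a $4\times4$ table whose row sums and column sums are both
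$\frac12(W,x_1,x_2,x_3)$. For each of $x_4,x_5,x_6$, four more bins hold a
quarter of that count each. The contents $y_j$ of the new bins always sum to
$W$. For given $x$, the largest value of $-\sum_jy_j\ln y_j$ is $G(x)$ plus a
constant (\S\ref{sec:two}). So ordinary {\maxent} on the 28 bins finds $x^*$,
and it continues to agree with {\maxgent} whatever linear constraints on $x$ are
added.
\end{example}

We take this last property as the definition of a \emph{formulation}. To measure
its cost, define the \emph{filling number} of a vector $z\ge0$ by
\[
 \omega(z)\triangleq\frac{\sum_jz_j}{\min\{z_j: z_j>0\}} .
\]
This is the total to which $z$ must be scaled for each non-empty bin to receive
at least one ball. The concentration theorems of \cite{Oik} assume that all
elements of the solution exceed 1, so they apply only beyond this total.

\begin{example}\label{ex:two}
Balls of $n\ge2$ kinds have weight 1, and balls of one more kind have weight
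$\kappa>2$. The total weight is known, and the number of balls is at most half
of it. Up to scaling,
\begin{equation}\label{eq:family}
 \cC_{n,\kappa}=\{x\ge0:\ x_1+\cdots+x_n+\kappa x_0=2,\ \
 x_1+\cdots+x_n+x_0\le1\}.
\end{equation}
With $n=10$ and $\kappa=101$ the {\maxgent} vector is
$(0.099,\ldots,0.099,0.01)$, whose filling number is 100. We will see that this
problem has {\maxent} formulations, and that the solution of every one of them
has filling number above $4\cdot10^{24}$.
\end{example}

Our results on the reduction and its cost are summarized in the statement
\emph{RC} below. We always assume that $\cC$ contains a vector with all elements
positive. The ``equalities'' of a problem are those defining the affine hull of
$\cC$.

\begin{quote}
\emph{RC}: (a) If $\dim\cC\ge2$, a formulation exists if and only if the
equalities and $x\ge0$ bound the sum (Theorem \ref{th:exist}).

(b) The solution $y^*$ of any formulation of $\cC_{n,\kappa}$, with any number
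of bins and any prior, has $\omega(y^*)\ge e^{-2}n^{\kappa^2/(4\kappa-4)}$
(Theorem \ref{th:family}).

(c) Suppose that $\dim\cC\ge1$, that the equalities bound the sum, and that the
maximum of $x_1$ over $\cC$ is attained at a positive vector. Subdivide bin 1
into $n$ parts. The {\maxgent} vector then has filling number $O(n)$, and the
best formulations have filling number $n^{E+o(1)}$, with $E$ given by
(\ref{eq:E}) (Theorem \ref{th:main}). In particular, the exponent in (b) is
exact.
\end{quote}

In \S\ref{sec:form} we define formulations and show that, in dimension at least
2, any formulation must reproduce $G$ itself up to an affine change. The lower
bounds are derived from this in \S\ref{sec:lower}, together with a bound on the
number of bins when the prior is uniform. The matching constructions are in
\S\ref{sec:upper}.

\subsubsection*{Significance}

Part (a) gives the exact limit of the reduction in \cite{Oik}. In our sense of
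the word, the three-bin problem and the four-city problem of that paper
(Examples 1.1 and 5.3) have no formulation, while the network problem has one.
Parts (b) and (c) give a reason to work with $G$ even when a formulation exists:
the {\maxent} distribution that replaces it may be forced to contain
probabilities exponentially small in the coefficients of the constraints. The
bounds concern the filling of all bins. They do not exclude concentration in
$\ell_1$ norm at a scale where many bins are still empty.

\subsubsection*{Related work}

The closest results are \cite[Proposition 2.4]{Oik} and its extension
\cite[Proposition 3.1]{Oik24}. They obtain the {\maxgent} vector by minimizing
an I-divergence, but with a prior that depends on the solution. Our bounds cover
I-divergence minimization with a prior that stays fixed as constraints are
added. Explicit concentration bounds for a known number of balls are in
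\cite{OG16}. We know of no published lower bounds on the cost of passing from
one setting to the other.

Formulations are an entropy analogue of the extended formulations of linear
programming \cite{Yan91}. They also amount to embeddings in a probability
simplex that preserve divergence. L\^e \cite{Le} studies embeddings that
preserve only the Fisher metric and the Amari--Chentsov tensor.

Several of our tools are borrowed. Conditionally independent copies are the
device of Zhang and Yeung \cite{ZY98}, and the formal rules of
\S\ref{sec:ident} resemble those studied by Cathelineau \cite{Cat88}. We use
Ax's transcendence theorem \cite{Ax71} and Handelman's theorem on positive
polynomials \cite{Han88}. Lemma \ref{le:pos} is proved by the method of pure
states \cite{EHS80}, following Burgdorf, Scheiderer and Schweighofer
\cite{BSS12}. In \S\ref{sec:lower} we combine the Cram\'er--Rao argument with a
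standard comparison of the first two moments of a log-likelihood ratio.

\section{{\maxent} formulations}\label{sec:form}

In this section we define formulations, describe their structure, and decide
when they exist. Proofs not given in the text are in the Appendix.

\subsection{Notation and basic properties}

Let $m\ge2$, and let $\cC\subset\R^m_+$ be a polytope containing a positive
vector. We write $\cE$ for its affine hull, $T$ for the space of directions of
$\cE$, and $d=\dim T$. Dropping the inequality constraints leaves the set
$\cQ=\cE\cap\R^m_+$, whose relative interior $\cQ^\circ$ consists of its
positive vectors. The density vectors of $x,x',x^*$ are $\chi=x/s$, $\chi'$,
$\chi^*$. For any vector or scalar $z\ge0$ let $H(z)=-\sum_jz_j\ln z_j$, so that
$G(x)=H(x)-H(s)$. We use four elementary properties.

\begin{description}
\item[P1] At $x>0$ we have $\partial_vG=-\sum_iv_i\ln\chi_i$ and
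\[
 -\partial_v^2G=g_x(v)\triangleq\sum_i\frac{v_i^2}{x_i}-\frac{(\sum_iv_i)^2}{s}.
\]
By Cauchy--Schwarz $g_x(v)\ge0$, with equality only if $v$ is a multiple of $x$.

\item[P2] By P1 and $G(cx)=cG(x)>0$, $G$ is not constant on any segment of
positive vectors. Its slope is $+\infty$ from a non-zero vector with a zero
element toward a positive vector. So on a polytope containing a positive vector,
$G$ has a unique maximizer, which is positive.

\item[P3] If $\cQ$ is bounded, then $T\cap\R^m_+=\{0\}$, so by separation there
is an $a>0$ with $a\cdot x=1$ on $\cE$. Applying Cauchy--Schwarz to
$\sum_iv_i=\sum_i(1-a_i/a_{\max})v_i$ gives
$g_x(v)\ge(a_{\min}/a_{\max})\sum_iv_i^2/x_i$ for $v\in T$.

\item[P4] Consider the non-negative $q$-dimensional tables whose one-dimensional
marginals all equal a vector $z$ with sum $|z|>0$. By subadditivity of entropy,
the largest $H$ of such a table is $H(|z|)+qG(z)$, attained by the table
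$z_{i_1}\cdots z_{i_q}/|z|^{q-1}$.
\end{description}

\subsection{Formulations reproduce $G$}

Given a positive prior $\mu\in\R^M$, let
\[
 H_\mu(y)\triangleq\sum_jy_j-\sum_jy_j\ln(y_j/\mu_j).
\]
Maximizing $H_\mu$ is the same as minimizing the I-divergence from $\mu$.

\begin{definition}\label{def:form}
A \emph{model} of $\cC$ with $M$ bins consists of a polytope
$\cY\subset\R^M_+$, a prior $\mu$, and a linear map $B$ with $B\cY=\cC$. It is a
\emph{formulation} if, for every polyhedron $\mathcal R$ meeting $\cC$, $B$ maps
the maximizer of $H_\mu$ on $\cY\cap B^{-1}\mathcal R$ to a maximizer of $G$ on
$\cC\cap\mathcal R$. It is \emph{plain} if all $\mu_j$ are equal and the total
$\sum_jy_j$ is constant on $\cY$. Its \emph{solution} $y^*$ is the maximizer of
$H_\mu$ on $\cY$.
\end{definition}

A plain formulation, divided by its total, is an ordinary {\maxent} problem. The
reduction in \cite{Oik} is the case $\cY=\cC$, $B=I$. The further information
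$\mathcal R$ is what makes the definition meaningful, since a single vector
$x^*$ can always be built into a prior.

For $x\in\cC$ let $F(x)=\max\{H_\mu(y):y\in\cY,\ By=x\}$, and let $\hat y(x)$ be
the maximizer. $F$ is concave and upper semicontinuous, hence continuous along
segments. If $F=\alpha G+\beta$ with $\alpha>0$, the model is clearly a
formulation. The converse also holds:

\begin{theorem}\label{th:rigid}
If $d\ge2$, every formulation of $\cC$ has $F=\alpha G+\beta$ on $\cC$ for some
constants $\alpha>0$ and $\beta$.
\end{theorem}

Replacing $(\cY,\mu,B)$ by $(\cY/\alpha,\mu/\alpha,\alpha B)$ makes $\alpha=1$
and leaves $\omega(y^*)$ unchanged. We call a model with $F-G$ constant
\emph{calibrated}. A plain calibrated formulation preserves ratios of numbers of
realizations, to the accuracy of Stirling's approximation.

The lower bounds rest on the next fact: a formulation of $\cC$ extends to all of
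$\cQ^\circ$, however small a part of $\cQ$ the inequalities leave.

\begin{proposition}\label{prop:ext}
Let $d\ge2$, take a calibrated formulation, and discard the bins with
$y_j^*=0$. There are positive analytic functions $y_j$ on $\cQ^\circ$, with a
constant sum $N$, such that $y(x^*)=y^*$, $By(x)=x$, and for some constant
$\gamma$
\begin{equation}\label{eq:ext}
 \sum_jy_j(x')\ln\frac{y_j(x)}{\mu_j}=\sum_ix_i'\ln\chi_i+\gamma,
 \qquad x,x'\in\cQ^\circ .
\end{equation}
\end{proposition}

\begin{remark}\label{rem:plain}
A formulation with constant total can be made plain. Multiply $\mu$ by a
constant so that all $\mu_j\ge1$. Choose a positive density vector $\pi^j$ with
$\lceil\mu_j\rceil$ elements and $H(\pi^j)=\ln\mu_j$. Replace bin $j$ by
sub-bins constrained to hold $y_j\pi^j$. Then
$H(y_j\pi^j)=-y_j\ln(y_j/\mu_j)$, so $F$ changes only by a constant.
\end{remark}

\subsection{Divergence identities and existence}\label{sec:ident}

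Assume now that $d\ge1$ and $\cQ$ is bounded, with $a$ as in P3. For positive
smooth functions $r,r_1,\ldots,r_b$ on $\cQ^\circ$, define functions of a pair
$(x,x')$ by
\[
 \br r\triangleq r(x)\ln\frac{r(x)}{r(x')},\qquad
 \Gamma(r_1,\ldots,r_b)\triangleq\sum_i\br{r_i}-\Bigl\langle\sum_ir_i\Bigr\rangle .
\]
We call $\br r$ a \emph{bracket}. A function multiplying a bracket is evaluated
at $x$. For a constant $c>0$ we have $\br c=0$ and $\br{cr}=c\br r$. Also
$\br{r_1r_2}=r_1\br{r_2}+r_2\br{r_1}$ and
$r\Gamma(r_1,r_2)=\Gamma(rr_1,rr_2)$. The counterpart of P4 is
\begin{equation}\label{eq:copy}
 \br r+q\,\Gamma(r_1,\ldots,r_b)
 =\sum_{i_1,\ldots,i_q}\br{r_{i_1}\cdots r_{i_q}/r^{q-1}},
 \qquad r=r_1+\cdots+r_b,
\end{equation}
for any integer $q\ge1$, as one sees by expanding the logarithms.

\begin{lemma}\label{le:conv}
If $\Gamma(x_1,\ldots,x_m)=\sum_{j=1}^M\br{y_j}$, then $\cC$ has a calibrated
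formulation with constant total in which $\cY$ lies in the affine hull of
$y(\cQ^\circ)$, $By(x)=x$ on $\cQ^\circ$, and $\hat y(x)=y(x)$ for all positive
$x\in\cC$.
\end{lemma}

So we need to remove the negative term $-\br s$ from $\Gamma(x_1,\ldots,x_m)$.
Let $\cS$ be the set of functions on $\cE$ given by non-zero polynomials in
$x_1,\ldots,x_m$ with non-negative coefficients. Let $\cP$ be the cone of finite
sums of terms $\Gamma(r_1,r_2)$ with $r_1,r_2\in\cS$. By telescoping, $\cP$
contains $\Gamma(r_1,\ldots,r_b)$ for $r_i\in\cS$. In particular it contains
\[
 U\triangleq\Gamma(a_1x_1,\ldots,a_mx_m)=\sum_ia_i\br{x_i}.
\]

\begin{lemma}\label{le:unit}
Let $\Pi\in\cP$. Then $CU-\Pi\in\cP$ for some constant $C$, and
$\Pi+\varepsilon U$ is a finite sum of brackets for every $\varepsilon>0$.
\end{lemma}

For $0<\varepsilon<1/a_{\max}$, the relation $a\cdot x=1$ gives
\[
 \Gamma(x_1,\ldots,x_m)=\varepsilon U+
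 \Gamma\bigl(\varepsilon,(1-\varepsilon a_1)x_1,\ldots,(1-\varepsilon a_m)x_m\bigr).
\]
The two lemmas and Remark \ref{rem:plain} therefore produce a plain formulation.
Conversely, if $d\ge2$ and any formulation exists, the functions $y_j$ of
Proposition \ref{prop:ext} are bounded by $N$, so $\cQ^\circ=By(\cQ^\circ)$ is
bounded. We have shown

\begin{theorem}\label{th:exist}
Let $d\ge2$. If $\cQ$ is bounded, $\cC$ has a plain formulation. If $\cQ$ is
unbounded, $\cC$ has no formulation, with any prior and any number of bins.
\end{theorem}

In \cite[Example 1.1]{Oik} we have $d=2$, and the only equality, $x_1+x_2=4$,
leaves $x_3$ free. In \cite[Example 5.3]{Oik} we have $\cQ=\R_+^{12}$. Neither
problem has a formulation.

\section{Lower bounds on the cost of a formulation}\label{sec:lower}

In \S\ref{sec:ineq} we bound the filling number of an arbitrary formulation in
terms of $G$ alone. In \S\ref{sec:fam} we apply the bound to Example
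\ref{ex:two}, and also bound the number of bins.

\subsection{A bound on the filling number}\label{sec:ineq}

Calibrate the formulation and take $y(\cdot)$ from Proposition \ref{prop:ext}.
Fix $x'\in\cQ^\circ$ and $v\in T$, and put
\[
 y'=y(x'),\qquad u=\partial_vy(x'),\qquad \theta_j=\ln(y'_j/y_j^*).
\]
Differentiating (\ref{eq:ext}) with respect to $x'$, and then also with respect
to $x$ at $x=x'$, gives
\begin{equation}\label{eq:diff}
 \sum_ju_j\ln\frac{y_j(x)}{\mu_j}=\sum_iv_i\ln\chi_i,\qquad
 \sum_j\frac{u_j^2}{y_j'}=g_{x'}(v).
\end{equation}
Subtract the first identity at $x=x^*$ from the same identity at $x=x'$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
 \Bigl(\sum_iv_i\ln\frac{\chi_i'}{\chi_i^*}\Bigr)^2
 =\Bigl(\sum_ju_j\theta_j\Bigr)^2\le g_{x'}(v)\sum_jy_j'\theta_j^2 .
\end{equation}
The same subtraction in (\ref{eq:ext}), with $\sum_jy_j'=\sum_jy_j^*=N$, gives
\begin{equation}\label{eq:kl}
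 \sum_ix_i'\ln\frac{\chi_i'}{\chi_i^*}
 =\sum_jy_j'\bigl(\theta_j-1+e^{-\theta_j}\bigr).
\end{equation}
For every real $\theta$,
\[
 \theta^2\le\bigl(2+\max(\theta,0)\bigr)\bigl(\theta-1+e^{-\theta}\bigr).
\]
For $\theta\le0$ this follows from the exponential series. For $\theta>0$ the
difference of the two sides is $\theta-2+(2+\theta)e^{-\theta}$, which vanishes
at 0 and has derivative $1-(1+\theta)e^{-\theta}\ge0$. Finally, $y_j'\le N$
implies $\max(\theta_j,0)\le\ln\omega(y^*)$. Combining these facts with
(\ref{eq:cs}) and (\ref{eq:kl}) we obtain

\begin{theorem}\label{th:ineq}
Let $d\ge2$ and let $y^*$ be the solution of any formulation of $\cC$. For all
$x'\in\cQ^\circ$ with $x'\ne x^*$, and all non-zero $v\in T$,
\[
 \ln\omega(y^*)\;\ge\;
 \frac{\bigl(\sum_iv_i\ln(\chi_i'/\chi_i^*)\bigr)^2}
      {g_{x'}(v)\,\sum_ix_i'\ln(\chi_i'/\chi_i^*)}\;-\;2 .
\]
\end{theorem}

The denominator is positive by Theorem \ref{th:exist} and P3. The bound is
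strong when $v$ is nearly parallel to $x'$, the direction in which $G$ fails to
be strictly concave. The point $x'$ need not satisfy the inequality constraints.

\subsection{The problem with two weights}\label{sec:fam}

Consider $\cC_{n,\kappa}$ of (\ref{eq:family}), which has dimension $n$. Write
its points as $x=(Sp,x_0)$, where $p$ is a density vector and
$x_0=(2-S)/\kappa$. The inequality constraint says that
$S\le S^*\triangleq(\kappa-2)/(\kappa-1)$. At $S=S^*$ we have
$x_0=1/(\kappa-1)$ and $s=1$. For the direction $v=(p,-1/\kappa)$ of increasing
$S$,
\begin{equation}\label{eq:gfam}
 g_x(v)=\frac1S+\frac1{\kappa^2x_0}-\frac{(1-1/\kappa)^2}{s}
       =\frac4{\kappa^2Sx_0s}.
\end{equation}
At $S=S^*$ this equals $1/(E_\kappa S^*)$, where
\[
 E_\kappa\triangleq\frac{\kappa^2}{4(\kappa-1)} .
\]
For fixed $S$, $G$ is largest when $p$ is uniform. For uniform $p$ and $S=S^*$,
\begin{equation}\label{eq:slope}
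 \partial_vG=\ln\frac n{S^*}-\frac{\ln(\kappa-1)}\kappa\ge\frac12\ln n,
\end{equation}
because $\ln(\kappa-1)\le\kappa/3$ and $\frac13<\frac12\ln2$. By concavity this
point is $x^*$. For $\kappa\ge3$ it has $\omega(x^*)\le\max(2n,\kappa)$.

Now apply Theorem \ref{th:ineq} with $x'=(S^*p,x_0^*)$ and $v=(p,-1/\kappa)$,
where $p$ is positive and not uniform. With $D=\ln n-H(p)$, the fraction in the
theorem is $D^2E_\kappa S^*/(S^*D)=E_\kappa D$. As $p$ tends to
$(1,0,\ldots,0)$, $D$ tends to $\ln n$.

Next suppose that the formulation is plain and calibrated, with $M$ bins and
total $N$, and put $f=y^*/N$. Use (\ref{eq:diff}) with $x=x'=x^*$ and uniform
$p$. The $\mu_j$ are equal and $\sum_ju_j=0$, so
\[
 (\partial_vG)^2=\Bigl(\sum_ju_j\ln f_j\Bigr)^2
 \le g_{x^*}(v)\,N\sum_jf_j\ln^2\frac e{f_j}
 \le\frac{N\ln^2(eM)}{E_\kappa S^*}.
\]
The last step is Jensen's inequality, as $\ln^2t$ is concave for $t\ge e$. For
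$\kappa\ge3$ we have $E_\kappa S^*\ge3\kappa/16$. Together with
(\ref{eq:slope}), these estimates give our first main result:

\begin{theorem}\label{th:family}
Let $n\ge2$ and $\kappa>2$.
\begin{enumerate}
\item The solution of every formulation of $\cC_{n,\kappa}$ satisfies
$\omega(y^*)\ge e^{-2}n^{E_\kappa}$.
\item If $\kappa\ge3$, every plain calibrated formulation with $M$ bins and
total $N$ satisfies
\[
 N\ln^2(eM)\ge\frac\kappa{22}\ln^2n .
\]
\end{enumerate}
\end{theorem}

Since $E_\kappa>\kappa/4$, the first bound is exponential in $\kappa$ already
for three bins. By the second, a plain calibrated formulation that uses no more
balls than the original problem, $N\le1$, has at least
$e^{-1}n^{\sqrt{\kappa/22}}$ bins.

\section{Formulations that attain the bounds}\label{sec:upper}

Here we show that Theorem \ref{th:ineq} gives the exact exponent when a bin is
subdivided. The exponent is derived as a lower bound in \S\ref{sec:exp} and
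attained in \S\ref{sec:iso} and \S\ref{sec:tree}. In \S\ref{sec:two} we attain
the second bound of Theorem \ref{th:family} up to a constant, for integer
$\kappa$.

\subsection{Subdividing a bin}\label{sec:exp}

Fix a problem $\cC$ such that
\begin{equation}\label{eq:hyp}
 d\ge1,\quad \cQ\text{ is bounded},\quad
 \max_{x\in\cC}x_1\text{ is attained at a positive vector}.
\end{equation}
For $n\ge2$ let $\cC_n$ be the set of vectors $(x_1p,x_2,\ldots,x_m)$, where
$x\in\cC$ and $p$ is a density vector with $n$ elements. This polytope has
dimension $d+n-1\ge2$. Define
\begin{equation}\label{eq:E}
 E\triangleq\max\Bigl(1,\ \sup_{x\in\cQ^\circ,\ v\in T\setminus\{0\}}
 \frac{v_1^2}{x_1\,g_x(v)}\Bigr).
\end{equation}
By P3, $E\le a_{\max}/a_{\min}$. In particular $E=1$ if the sum is fixed.

The generalized entropy on $\cC_n$ is $G(x)+x_1H(p)$. So the solution has
uniform $p$, and its $x=x^{(n)}>0$ maximizes $G(x)+x_1\ln n$ over $\cC$. Let
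$x^\infty$ maximize $G$ on the face of $\cC$ where $x_1$ is largest; by P2 it is
unique and positive. Comparing $x^{(n)}$ with $x^\infty$ gives
$G(x^{(n)})\ge G(x^\infty)$ and $x_1^{(n)}\to x_1^\infty$. Hence
$x^{(n)}\to x^\infty$, and all $x^{(n)}$ lie in a compact subset of $\cQ^\circ$.
In particular the {\maxgent} vector of $\cC_n$ has filling number $O(n)$.

Fix $x\in\cQ^\circ$ and a non-zero $v\in T$. Apply Theorem \ref{th:ineq} to
$\cC_n$, at the point $(x_1p,x_2,\ldots,x_m)$ and in the direction
$(v_1p,v_2,\ldots,v_m)$, and let $p\to(1,0,\ldots,0)$. For every formulation of
$\cC_n$ this gives
\begin{equation}\label{eq:low}
 \ln\omega(y^*)\ge\frac{(v_1\ln n+O(1))^2}{g_x(v)\,(x_1\ln n+O(1))}-2,
\end{equation}
with constants independent of $n$ and of the formulation.

For the term 1 in (\ref{eq:E}), take instead $x=x^{(n)}$,
$p=(t,\frac{1-t}{n-1},\ldots,\frac{1-t}{n-1})$ with $t\in(0,1)$ fixed, and the
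direction of increasing $t$. The numerator in Theorem \ref{th:ineq} is then
$(x_1\ln n+O(1))^2$, and the denominator is
$\frac{x_1}{t(1-t)}(tx_1\ln n+O(1))$. So $\ln\omega(y^*)\ge(1-t)\ln n-O(1)$.
With (\ref{eq:low}) this proves $\omega(y^*)\ge n^{E-o(1)}$.

\subsection{Isolating a fraction of a bin}\label{sec:iso}

Fix $k>E$. We first construct a formulation of $\cC$ in which one bin holds
exactly $x_1/k$. The following lemma turns convexity into an identity of the
kind we need.

\begin{lemma}\label{le:pos}
Let $d\ge1$ and let $\cQ$ be bounded. Let $\ell_1,\ldots,\ell_b$ be affine
functions positive on $\cQ$, and let $c_1,\ldots,c_b$ be reals such that
$\sum_ic_i\ell_i$ is constant and $\sum_ic_i\ell_i\ln\ell_i$ is convex on $\cQ$.
Then $\sum_ic_i\br{\ell_i}+\varepsilon U\in\cP$ for every $\varepsilon>0$.
\end{lemma}

By (\ref{eq:E}), $g_x(v)-v_1^2/(kx_1)\ge(1-E/k)g_x(v)$. Set
$c_1=1-1/k-2\varepsilon a_1$ and $c_i=1-2\varepsilon a_i$ for $i\ge2$. By P3 and
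the boundedness of $\cQ$, for small $\varepsilon>0$ all $c_i$ are positive and
the form
\[
 \sum_ic_i\frac{v_i^2}{x_i}-\frac{(\sum_iv_i)^2}s
\]
is positive definite on $T$, uniformly in $x\in\cQ^\circ$.

Fix $\bar x\in\cQ^\circ$, with sum $\bar s$, and put $\ell_i=x_i+\zeta\bar x_i$.
For $x\in\cQ$ and $\zeta>0$ the vector $\ell/(1+\zeta)$ lies in $\cQ^\circ$. So
the same lower bound, divided by $1+\zeta$, holds with $\ell_i$ and
$s+\zeta\bar s$ in the denominators. As $s$ is bounded away from 0 on $\cQ$, for
small $\zeta$ the function $\sum_ic_i\ell_i\ln\ell_i-s\ln s$ is strongly convex
on $\cQ$. It remains convex after we subtract $\ell_0\ln\ell_0$, where
$\ell_0=C+\sum_ic_i\ell_i-s$ and $C$ is large. Thus Lemma \ref{le:pos} applies
to
\[
 \Theta=\sum_{i=1}^mc_i\br{\ell_i}-\br s-\br{\ell_0}.
\]
Since $\Gamma(x_i,\zeta\bar x_i)=\br{x_i}-\br{\ell_i}$, we have
\[
 \Gamma(x_1,\ldots,x_m)=\br{x_1/k}+\br{\ell_0}+
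 \Bigl(\Theta+\varepsilon U+\sum_ic_i\Gamma(x_i,\zeta\bar x_i)\Bigr)+\varepsilon U .
\]
The expression in parentheses is in $\cP$. Lemmas \ref{le:unit} and
\ref{le:conv} now give

\begin{proposition}\label{prop:iso}
Under (\ref{eq:hyp}), for every $k>E$ the problem $\cC$ has a calibrated
formulation with constant total and a bin, labelled 0, such that
$y_0=(By)_1/k$ throughout $\cY$. The elements of $\hat y(x)$ are positive and
continuous on $\cC\cap\cQ^\circ$.
\end{proposition}

\subsection{Replacing the bin by tables}\label{sec:tree}

Take $k=q/h>E$ with positive integers $q>h$. Choose nested partitions of
$\{1,\ldots,n\}$ at levels $l=0,\ldots,h$. Level 0 has one block and level $h$
consists of singletons. Each intermediate level divides every block of the
previous one into $\lfloor n^{1/h}\rfloor$ parts, as equal as possible. The
blocks at level $l$ then have size $n^{1-l/h}$, up to factors depending only on
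$h$. For a point of $\cC_n$ and a block $I$, put $x_I=x_1\sum_{i\in I}p_i$.

For $0\le l<h$ define
\[
 w_l=(q-h)\Bigl(\frac1{q-l-1}-\frac1{q-l}\Bigr).
\]
By telescoping,
\begin{equation}\label{eq:w}
 \sum_lw_l=\frac1k,\qquad (q-l)w_l+\sum_{l'>l}w_{l'}=1 .
\end{equation}
In the formulation of Proposition \ref{prop:iso}, replace bin 0 by one table for
each block $I$ at each level $l<h$. The table has $q-l$ dimensions, each indexed
by the children $I'$ of $I$. All its one-dimensional marginals are constrained
to equal $(w_lx_{I'})_{I'}$, and each of its cells has prior $k\mu_0w_l$. The
subdivided counts are read off linearly from the last level. By (\ref{eq:w}) the
tables together hold $x_1/k$, and this total takes the place of $y_0$ in the old
constraints. We thus have a model of $\cC_n$ with the same constant total.

Let $G_l$ be the sum of $G((x_{I'})_{I'})$ over the blocks $I$ at level $l$. The
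sum of $H(x_I)$ over these blocks is $H(x_1)+G_0+\cdots+G_{l-1}$, and
$\sum_lG_l=x_1H(p)$. By P4 and (\ref{eq:w}), the maximum of
$-\sum y\ln(y/\mu)$ over the tables is
\[
 \frac{x_1}k\ln(k\mu_0)+\sum_lw_l\Bigl(H(x_1)+\sum_{l'<l}G_{l'}+(q-l)G_l\Bigr)
 =-\frac{x_1}k\ln\frac{x_1}{k\mu_0}+x_1H(p).
\]
The first term on the right is the former contribution of bin 0. So the new
model has $F=G(x)+x_1H(p)+\text{const}$, and is a calibrated formulation of
$\cC_n$.

At its solution $p$ is uniform and the tables are the products of P4. Up to
factors independent of $n$, a cell at level $l$ holds
\[
 n^{-l/h}\cdot n^{-(q-l)/h}=n^{-k}.
\]
The other bins hold $\hat y_j(x^{(n)})$, which is bounded away from 0. The
priors come from a finite set independent of $n$, so Remark \ref{rem:plain}
makes the formulation plain at the cost of constant factors. The total does not
depend on $n$, so the filling number and the number of bins are both $O(n^k)$.
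With \S\ref{sec:exp}, this establishes our second main result:

\begin{theorem}\label{th:main}
Let $\cC$ satisfy (\ref{eq:hyp}), and let $\omega_n$ be the infimum of
$\omega(y^*)$ over all formulations of $\cC_n$. Then
\[
 \lim_{n\to\infty}\frac{\ln\omega_n}{\ln n}=E .
\]
For every $k>E$ there are plain formulations whose filling number and number of
bins are $O(n^k)$, with constants depending on $\cC$ and $k$.
\end{theorem}

\begin{example}
$\cC_{n,\kappa}$ is the subdivision of
$\{(S,x_0)\ge0: S+\kappa x_0=2,\ S+x_0\le1\}$, which satisfies (\ref{eq:hyp}).
By (\ref{eq:gfam}) the ratio in (\ref{eq:E}) is
$\frac14\kappa^2x_0(2-(\kappa-1)x_0)$. Its maximum is at $x_0=1/(\kappa-1)$ and
equals $E_\kappa>1$. So the exponent in Theorem \ref{th:family} cannot be
increased for any $\kappa>2$. For $\kappa=3$ and $4$ the optimal filling numbers
are $n^{9/8+o(1)}$ and $n^{4/3+o(1)}$.
\end{example}

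\subsection{An explicit formulation for two weights}\label{sec:two}

Let $\kappa\ge2$ be an integer. Suppose that $S+\kappa S'=W$ on $\cC$, where
$S=x_1+\cdots+x_n$ and $S'$ is the sum of the remaining, heavy, counts. Keep the
heavy bins, and replace the others by a $\kappa$-dimensional table with all
marginals equal to
\[
 z=\frac1\kappa\Bigl(\frac W{\kappa-1},x_1,\ldots,x_n\Bigr).
\]
The table holds $s/(\kappa-1)$, so the total is the constant $W/(\kappa-1)$. By
P4 the largest $H$ of the table is
\[
 \kappa H(z)-(\kappa-1)H\Bigl(\frac s{\kappa-1}\Bigr)
 =H(x_1,\ldots,x_n)-H(s)
  -S'\ln\frac{\kappa^\kappa}{(\kappa-1)^{\kappa-1}}+\text{const},
\]
where we used $S=W-\kappa S'$ and $s=W-(\kappa-1)S'$. Give prior 1 to the cells
and prior $\kappa^\kappa/(\kappa-1)^{\kappa-1}<3\kappa$ to each heavy bin. Then
$F=G+\text{const}$. For $\kappa=2$ the heavy prior is 4, and Remark
\ref{rem:plain} yields Example \ref{ex:net}.

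For $\cC_{n,\kappa}$ with integer $\kappa\ge3$ we get a plain calibrated
formulation with $N=2/(\kappa-1)\le3/\kappa$ and
$M\le(n+1)^\kappa+3\kappa\le2(n+1)^\kappa$. Hence $\ln(eM)\le2.5\kappa\ln n$ and
\[
 N\ln^2(eM)\le19\,\kappa\ln^2n .
\]
So part 2 of Theorem \ref{th:family} is attained up to an absolute constant.

\section{Conclusion}

For feasible sets of dimension at least 2, the reduction of {\maxgent} to
{\maxent} extends from problems with a fixed sum to problems whose equalities
bound the sum, and no further. Within that class its cost can be exponential in
the coefficients of the constraints. Under (\ref{eq:hyp}), the cost of
subdividing a bin has the exact exponent (\ref{eq:E}), which measures how close
$G$ comes to being linear along the directions that the equalities allow.

Our results concern exact formulations in which the counts are read off
linearly. The proof of Lemma \ref{le:pos} gives no explicit value for the
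constants in the upper bound of Theorem \ref{th:main}. We have matched the
trade-off between balls and bins only at $N=2/(\kappa-1)$, and do not know the
least number of bins for other $N$.

\appendix
\section{Proofs}

\subsubsection*{Proof of Theorem \ref{th:rigid} and Proposition \ref{prop:ext}}

Interiors and gradients are taken in $\cE$. We use the following case of
\cite[Theorem 3]{Ax71}. If $z_1,\ldots,z_r$ are real-analytic functions on a
connected open subset of $\R^d$, linearly independent over $\mathbb Q$ modulo
constants, then the transcendence degree of
$\R(z_1,\ldots,z_r,e^{z_1},\ldots,e^{z_r})$ over $\R$ is at least $r$ plus the
generic rank of their Jacobian matrix.

\emph{1. A single face.} Let $\Phi$ be a face of $\cY$, possibly $\cY$ itself,
with $\dim B\Phi=d$. Discard the coordinates that vanish on $\Phi$, and let $L$
be its affine hull. On the polyhedron $\mathcal D=B\{y\in L:y\ge0\}$ define
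\[
 F_\Phi(x)=\max\{H_\mu(y):y\in L,\ y\ge0,\ By=x\}.
\]
$H_\mu$ is strictly concave with compact superlevel sets. So there is a unique
maximizer $y(x)$, and $F_\Phi$ is strictly concave and continuous along
segments.

A point has a positive preimage in $L$ exactly when it is in the interior
$\mathcal D^\circ$. Since $-t\ln t$ has infinite slope at 0, it follows that
$y(x)>0$ on $\mathcal D^\circ$, and that $F_\Phi$ has slope $+\infty$ from any
boundary point of $\mathcal D$ toward any interior point. On $\mathcal D^\circ$
the stationarity conditions and the implicit function theorem show that $y(x)$
is analytic, and that
\begin{equation}\label{eq:stat}
 \partial_{Bu}F_\Phi(x)=-\sum_ju_j\ln\frac{y_j(x)}{\mu_j}
 \qquad\text{for every $u$ parallel to $L$}.
\end{equation}

\emph{2. Independence of logarithms.} On the non-empty convex open set
$\Omega=\mathcal D^\circ\cap\cQ^\circ$, let $w$ be the list of positive
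functions $(y(x),x,s)$. Let $\tau$ be the transcendence degree of $\R(w)$. Let
$\rho$ and $r$ be the dimensions, over $\R$ and over $\mathbb Q$, of the span of
the $\ln w_j$ modulo constants. Fix a point of $\Omega$, and define three spaces
of real vectors $\xi$ indexed like $w$:
\begin{itemize}
\item $V_1$: the vector $(\xi_jw_j)_j$ is annihilated at that point by the
differentials of all polynomial relations among the $w_j$;
\item $V_2$: $c\cdot\xi=0$ for every real $c$ such that $c\cdot\ln w$ is
constant;
\item $V_3$: the same, for every integer $c$.
\end{itemize}
$V_1$ is a rescaled Zariski tangent space, so $\dim V_1\ge\tau$. Also
$\dim V_2=\rho$, $\dim V_3=r$ and $V_2\subset V_3$. An integer relation among
the logarithms is a binomial relation among the $w_j$, so $V_1\subset V_3$.

If $\xi\in V_1$, the affine relations among the $w_j$ show that
$(\xi_jw_j)_j=(u,Bu,\sum_i(Bu)_i)$ for some $u$ parallel to $L$. If $Bu=0$, then
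$\sum_ju_j\ln y_j$ is constant by (\ref{eq:stat}). If also $\xi\in V_2$, this
gives $0=\sum_ju_j\xi_j=\sum_ju_j^2/y_j$, so $\xi=0$. Hence $\xi\mapsto Bu\in T$
is injective on $V_1\cap V_2$, and
\[
 \tau+\rho\le\dim V_3+\dim(V_1\cap V_2)\le r+d .
\]
The Jacobian of $\ln w$ has rank $d$, because $w$ includes $x$. By Ax's theorem
$\R(w,\ln w)$ has transcendence degree at least $r+d\ge\tau+\rho$. Choose among
the $\ln w_j$ a real basis $\Lambda_1,\ldots,\Lambda_\rho$ modulo constants.
These generate $\R(w,\ln w)$ over $\R(w)$, so they are \emph{algebraically
independent over} $\R(w)$.

\emph{3. Parallel gradients.} Suppose that $\nabla F_\Phi$ and $\nabla G$ are
parallel on a non-empty open subset of $\Omega$. Let $F_i,G_i$ be the
derivatives of $F_\Phi,G$ along a basis of $T$. By analyticity $F_1G_i=F_iG_1$
on $\Omega$. By (\ref{eq:stat}) and P1, all $F_i,G_i$ are real polynomials of
degree at most 1 in the $\Lambda_j$, and by step 2 these are identities of
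polynomials.

No derivative $\partial_vG$ with $v\ne0$ is constant on $\Omega$, since by P1
this would put $\Omega$ on a line, whereas $d\ge2$. So $G_1,G_2$ have degree 1
and are not proportional. From $F_1G_2=F_2G_1$ we see that $G_1$ divides $F_1$.
Thus $F_1=\alpha G_1$ for a constant $\alpha$, and then $F_i=\alpha G_i$ for all
$i$. Therefore $F_\Phi=\alpha G+\beta$ on $\Omega$, with $\alpha>0$ by strict
concavity.

$G$ is smooth on $\cQ^\circ$, while $F_\Phi$ has infinite slope at the boundary
of $\mathcal D$. So that boundary does not meet $\cQ^\circ$, and
$\Omega=\cQ^\circ$.

\emph{4. Joining the faces.} By P2, $\nabla G$ vanishes at no more than one
point of $\cQ^\circ$. Let $Z$ be a finite union of hyperplanes of $\cE$
containing any such point, the boundary of $\cC$, and all images $B\Phi$ of
dimension less than $d$. For $x\in\cC\setminus Z$, the point $\hat y(x)$ is in
the relative interior of a face $\Phi$ as in step 1; we write $x\in X_\Phi$.
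Then $\hat y(x)$ is a local, hence global, maximizer in the definition of
$F_\Phi(x)$. Near $x$ the maximizer for $F_\Phi$ stays in $\Phi$, so
$F\ge F_\Phi$ there, with equality at $x$. Being concave, $F$ is therefore
differentiable at $x$, with $\nabla F=\nabla F_\Phi$. Consequently $F$ is
continuously differentiable on the open set $\cC\setminus Z$.

For $x\in\cC\setminus Z$ take $\mathcal R=\{x':\nabla G(x)\cdot(x'-x)=0\}$. By
concavity and P2, $x$ is the unique maximizer of $G$ on $\cC\cap\mathcal R$. By
Definition \ref{def:form} it maximizes $F$ there too. Hence
$\nabla F(x)=\alpha(x)\nabla G(x)$, with $\alpha(\cdot)$ continuous on
$\cC\setminus Z$.

Call $\Phi$ essential if $X_\Phi$ is dense in some non-empty open set. Step 3
applies to every essential face. There are finitely many faces, so the sets
$X_\Phi$ of the essential ones are together dense in $\cC$. Thus
$\alpha(\cdot)$ takes finitely many values, all positive, and is constant on
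each cell of $\cC\setminus Z$. So $F=\alpha G+\beta$ on the closure of each
cell. Adjacent cells share a wall of dimension $d-1\ge1$ that meets the interior
of $\cC$. By P2, $G$ is not constant on this wall, so the two cells have the
same $\alpha$ and $\beta$. This proves Theorem \ref{th:rigid}.

\emph{5. The extension.} Let $F=G+\beta$, and choose an essential $\Phi$ with
$x^*$ in the closure of $X_\Phi$. Then $F_\Phi=G+\beta$ on $\cQ^\circ$. By
continuity $y(x^*)\in\Phi$, and $H_\mu(y(x^*))=F(x^*)$, so $y(x^*)=y^*$. Putting
$u=y(x')-y(x)$ in (\ref{eq:stat}) and using $H_\mu(y(x))=G(x)+\beta$, we get
\[
 \sum_jy_j(x')\ln\frac{y_j(x)}{\mu_j}=\sum_ix_i'\ln\chi_i+\sum_jy_j(x)-\beta .
\]
For fixed $x'$ this expresses $\sum_jy_j(x)$, an element of $\R(w)$, as a real
polynomial in the $\Lambda_j$. By step 2 it is constant, and (\ref{eq:ext})
follows.

\subsubsection*{Proof of Lemma \ref{le:conv}}

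Differentiating the assumed identity with respect to $x'$ at $x'=x$ shows that
$\sum_jy_j$ is a constant $N$. Fix $\bar x\in\cQ^\circ$. Subtracting the
identity at $(x,x')$ from the one at $(x,\bar x)$ gives
\begin{equation}\label{eq:lin}
 \sum_jy_j(x)\ln\frac{y_j(x')}{y_j(\bar x)}=\sum_ix_i\ln\frac{\chi_i'}{\bar\chi_i}.
\end{equation}
If $v\in T$ is orthogonal to all vectors $\ln\chi'-\ln\bar\chi$, then
$\partial_vG$ is constant, and $v=0$ by P3. So the right-hand sides of
(\ref{eq:lin}) and the constants span all affine functions of $x\in\cE$. Hence
$x=By(x)$ for some matrix $B$.

Let $L$ be the affine hull of $y(\cQ^\circ)$, and put
\[
 \cY=\{z\in L:z\ge0,\ Bz\in\cC\},\qquad
 \ln\mu_j=\ln y_j(\bar x)-\sum_iB_{ij}\ln\bar\chi_i .
\]
$\cY$ is a polytope with total $N$. The set $B\cY$ is closed and contains the
positive points of $\cC$, so it equals $\cC$. Both sides of (\ref{eq:lin}) are
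linear in $y(x)$, so $\sum_jz_j\ln(y_j(x')/\mu_j)=\sum_i(Bz)_i\ln\chi_i'$ for
all $z\in L$. If $z\in\cY$ and $Bz=x'>0$, this gives
\[
 H_\mu(z)=N+G(x')-\sum_jz_j\ln\frac{z_j}{y_j(x')}.
\]
The last sum is non-negative and vanishes only at $z=y(x')$. So $F=G+N$ at the
positive points of $\cC$, and on all of $\cC$ by continuity along segments.

\subsubsection*{Proof of Lemma \ref{le:unit}}

Write $\Pi=\sum_{j=1}^b\Gamma(f_j,h_j)$ and $r_j=f_j+h_j$. Using $a\cdot x=1$,
represent all $r_j$ by homogeneous polynomials of one degree $t\ge1$ with
non-negative coefficients. For large $C$, the polynomial
$r_0=C(a\cdot x)^t-\sum_{j\ge1}r_j$ has positive coefficients. Let
$\Gamma_j\in\cP$ be $\Gamma$ of the list of monomial terms of $r_j$.

Brackets of proportional functions add. So by (\ref{eq:copy}), the brackets of
all the monomial terms of $r_0,\ldots,r_b$ sum to $CtU$. That is,
\[
 CtU=\sum_{j\ge0}\bigl(\br{r_j}+\Gamma_j\bigr).
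\]
Since $\sum_{j\ge0}r_j$ is constant,
\[
 CtU-\Gamma(r_1,\ldots,r_b)=\Gamma(r_0,r_1+\cdots+r_b)+\sum_{j\ge0}\Gamma_j\in\cP .
\]
This argument applies to any list of elements of $\cS$. Applying it to each pair
$f_j,h_j$ and adding proves the first claim.

For the second claim, for any integer $q\ge1$,
\[
 q\Pi+2CtU=\br{r_0}+\sum_{j\ge1}\bigl(\br{r_j}+q\Gamma(f_j,h_j)\bigr)
 +\sum_{j\ge0}\bigl(\br{r_j}+2\Gamma_j\bigr).
\]
By (\ref{eq:copy}) this is a sum of brackets. Divide by $q>2Ct/\varepsilon$ and
add the remaining multiple of $U$, which is also a sum of brackets.

\subsubsection*{Proof of Lemma \ref{le:pos}}

We use two known results.
\begin{itemize}
\item Every polynomial that is positive on the polytope $\cQ$ belongs to $\cS$
\cite{Han88}.
\item Let $\cP$ be a convex cone, $V=\cP-\cP$, and let $U\in\cP$ be such that
each $\Pi\in\cP$ has $CU-\Pi\in\cP$ for some $C$. A \emph{state} is a linear
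functional on $V$ that is non-negative on $\cP$ and equals 1 at $U$. An element
of $V$ at which every extreme state is positive belongs to $\cP$
(\cite{EHS80}; see \cite[Theorem 2.5]{BSS12}).
\end{itemize}
By Lemma \ref{le:unit} the second result applies to our $\cP$ and $U$. Put
$\Theta=\sum_ic_i\br{\ell_i}$. It suffices to show that $\Theta\in V$, and that
$\sigma(\Theta)\ge0$ for every extreme state $\sigma$.

\emph{1. Localization.} Multiplication by $r\in\cS$ preserves $\cP$, so $V$ is a
module over the polynomials. For large $C$ we also have $C-r\in\cS$. The
functionals $\sigma(r\,\cdot)$ and $\sigma((C-r)\,\cdot)$ are non-negative on
$\cP$ and sum to $C\sigma$. Such a functional is zero if it vanishes at $U$, so
extremality gives $\sigma(r\,\cdot)=\sigma(rU)\sigma$. Hence
$r\mapsto\sigma(rU)$ is an algebra homomorphism, non-negative at each $x_i$. It
is therefore evaluation at some $\bar x\in\cQ$, and
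$\sigma(r\Pi)=r(\bar x)\sigma(\Pi)$ for all polynomials $r$ and all $\Pi\in V$.

Choose affine coordinates $t_1,\ldots,t_d$ on $\cE$ that are positive on $\cQ$.
For a polynomial $r$ positive on $\cQ$, put
\[
 \br r_0=\br r-\sum_i\frac{\partial r}{\partial t_i}\br{t_i}.
\]
This vanishes on monomials in $t$, obeys the product rule, and satisfies
$\br{r_1}_0+\br{r_2}_0-\br{r_1+r_2}_0=\Gamma(r_1,r_2)\in\cP$. So $\br r_0\in V$
when $r$ has positive coefficients in $t$. The same follows for every $r$
positive on $\cQ$, by writing $r+r_1=r_2$ with $r_1,r_2$ of that kind. Since
$\sum_ic_i\ell_i$ is constant, $\Theta=\sum_ic_i\br{\ell_i}_0\in V$.

\emph{2. A linear functional.} Let $\cO$ be the ring of rational functions with
denominators positive on $\cQ$. Let $\cO_+$ consist of its elements positive on
$\cQ$, and $\mathfrak m$ of those vanishing at $\bar x$. Put
$\lambda(r)=\sigma(\br r_0)/r(\bar x)$. Then $\lambda$ vanishes on constants and
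$\lambda(r_1r_2)=\lambda(r_1)+\lambda(r_2)$, so it extends to the group
$\cO_+$. From $\sigma(\Gamma(r_1,r_2))\ge0$, after clearing denominators,
\begin{equation}\label{eq:lam}
 \lambda(r_1+r_2)\le
 \frac{r_1(\bar x)\lambda(r_1)+r_2(\bar x)\lambda(r_2)}{r_1(\bar x)+r_2(\bar x)},
 \qquad r_1,r_2\in\cO_+ .
\end{equation}
Thus $f\mapsto\lambda(1+f)$ is convex on $\{f\in\mathfrak m:1+f\in\cO_+\}$. Its
directional derivative
\[
 \psi(f)=\lim_{\theta\downarrow0}\lambda(1+\theta f)/\theta
\]
is finite and sublinear on $\mathfrak m$, and $\psi(f)\le\lambda(1+f)$ whenever
$1+f\in\cO_+$. For small $\theta>0$,
\[
 0\le\lambda(1+\theta f)+\lambda(1-\theta f)=\lambda(1-\theta^2f^2)
 =\theta^2\psi(-f^2)+o(\theta^2).
\]
Dividing by $\theta$ gives $\psi(f)+\psi(-f)=0$, so $\psi$ is linear. Dividing
by $\theta^2$ gives $\psi(f^2)\le0$.

\emph{3. If $w\in\cO_+$ and $f\in\mathfrak m$, then $\psi(wf^2)\le0$.} By
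scaling, assume $w<1$ and $f^2<1$ on $\cQ$. Put $r=1-w$ and
$b_j=-\psi(r^jf^2)$. We have
\[
 1-r^jf^2=w+wr+\cdots+wr^{j-1}+r^j(1-f^2).
\]
By (\ref{eq:lam}), $\lambda$ of a sum is at most the largest $\lambda$ of a
term. So $b_j\le\lambda(1-r^jf^2)\le C(j+1)$. Cauchy--Schwarz for the positive
semidefinite form $-\psi(f_1f_2)$ gives $b_j^2\le b_0b_{2j}$. If $b_0=0$, then
$b_1=0$. Otherwise $(b_1/b_0)^{2^i}\le b_{2^i}/b_0\le C(2^i+1)/b_0$ for all
$i\ge1$, which forces $b_1\le b_0$. In both cases $\psi(wf^2)=b_1-b_0\le0$.

\emph{4. If $h\in\mathfrak m$ has zero gradient and positive definite Hessian at
$\bar x$, and is positive elsewhere on $\cQ$, then $\psi(h)\le0$.} Let $z$ be
the column vector $t-t(\bar x)$. We can write $h=z^{\mathsf T}Az$, where $A$ is
a symmetric matrix over $\cO$ and $A(\bar x)$ is positive definite. Adding
$C(|z|^2I-zz^{\mathsf T})$ to $A$ does not change $h$. The added form is
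non-negative, and vanishes at a unit vector $\xi$ only if $z=0$ or $\xi$ is
parallel to $z$. In those cases $\xi^{\mathsf T}A\xi>0$. By compactness, the new
matrix is positive definite throughout $\cQ$ for large $C$. Its pivots are in
$\cO_+$, so completing squares gives $h=\sum_iw_if_i^2$ with $w_i\in\cO_+$ and
$f_i\in\mathfrak m$. Now apply step 3.

\emph{5. The sign of $\sigma(\Theta)$.} Put $f_i=\ell_i/\ell_i(\bar x)-1$ and
$e_i=c_i\ell_i(\bar x)$. Then $\sum_ie_if_i=0$ and
$\sigma(\Theta)=\sum_ie_i\lambda(1+f_i)$. Since $\lambda$ turns products into
sums, the convex function $\theta\mapsto\lambda(1+\theta f_i)$ has derivative
$\psi(f_i/(1+\theta f_i))$ on $[0,1]$. Integrating by Riemann sums,
\[
 \sigma(\Theta)=\lim_{q\to\infty}\psi(h_q),\qquad
 h_q=\frac1q\sum_{j=1}^q\sum_i\frac{e_if_i}{1+jf_i/q}.
\]
The $h_q$ converge uniformly on $\cQ$, with their first two derivatives, to
$h=\sum_ie_i\ln(1+f_i)$. All these functions vanish at $\bar x$ together with
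their gradients.

With $\Psi=\sum_ic_i\ell_i\ln\ell_i$ we have
\[
 -h(x)=\Psi(\bar x)-\Psi(x)-\nabla\Psi(x)\cdot(\bar x-x)\ge0
\]
by convexity, and the Hessian of $-h$ at $\bar x$ is that of $\Psi$. So for any
$\zeta>0$, Taylor's theorem shows that $\zeta|z|^2-h_q$ satisfies the conditions
of step 4 for all large $q$. Hence $\psi(h_q)\ge\zeta\psi(|z|^2)$. Letting
$q\to\infty$ and then $\zeta\to0$ gives $\sigma(\Theta)\ge0$.

\end{document}
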